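# The Total Variation Error of Stochastic Cox-Ingersoll-Ross Sampling from the Probability Simplex

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic Cox-Ingersoll-Ross process (SCIR) is a minibatch sampler for Dirichlet posteriors. Its existing theory gives the moment generating function, mean and variance of one unnormalized coordinate. We determine the total variation distance between its stationary law on the simplex and the posterior. Suppose there are $N$ observations, the minibatch size is $n\le N/2$, the stepsize is $h$ and the prior parameter is $\alpha\ne1$. Up to constants depending only on $\alpha$, the distance is
$$\min\Big\{1,\ \frac Nn(1-e^{-h})\big(\sqrt s+s_1^{1/(1+\alpha)}\big)\Big\},$$
where $s\ge2$ categories are observed and $s_1$ of them are observed exactly once. The upper and lower bounds hold for every such dataset, in every dimension and at every stepsize. Empty categories therefore cost nothing, while for $\alpha<1$ the categories seen once can dominate the error. At $\alpha=1$ the bounds agree up to a logarithm of $s_1$. We also give finite-time guarantees, and the exact order of the error for a general unbiased estimate of a gamma shape parameter.

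## 1 Introduction

Stochastic gradient Markov chain Monte Carlo (SGMCMC) lowers the cost of each iteration by reading only a minibatch of the data (Welling and Teh, 2011). It is hard to apply on the simplex, where posteriors often concentrate near the boundary (Patterson and Teh, 2013). Baker et al. (2018) addressed this with SCIR, which uses exact Cox-Ingersoll-Ross (CIR) transitions, so that minibatch noise is the only source of stationary error. Their main theorem gives the moment generating function (MGF) of one coordinate. From it they deduce that the mean is asymptotically correct and that the variance is inflated by an explicit amount. Barile and Nemeth (2024) derive corresponding formulas for a control variate version. Neither paper bounds a distance between the output and the posterior.

Such bounds exist for other samplers. For stochastic gradient Langevin dynamics, Li and Wang (2025) obtain relative entropy error $O(h^2)$, and Paulin and Whalley (2026b) obtain Wasserstein error $O(h)$. Both require smoothness that fails at the boundary of a gamma target. On constrained spaces, Tong et al. (2026) obtain Wasserstein error $O(\sqrt h)$ for a stochastic mirror Langevin algorithm, under global monotonicity and Lipschitz conditions. The closest guarantee we know for minibatch sampling of Dirichlet posteriors is that of Hsieh et al. (2018). With $d$ categories, their bound and Pinsker's inequality give total variation error $\varepsilon$ after $O(\varepsilon^{-4}R_0\{(N+d\alpha)d+\sigma^2\})$ iterations. Here $R_0$ is a squared initial distance and $\sigma^2$ is the gradient variance.

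We prove matching upper and lower bounds on the total variation error of the unmodified SCIR algorithm. They show that $\tilde O(\varepsilon^{-1}(N/n)(\sqrt s+s_1^{1/(1+\alpha)}))$ iterations suffice, and they identify the largest stepsize that achieves a given accuracy. They also reveal a boundary error that the variance does not detect.

Our proofs use Lindeberg's replacement method, removing the minibatch noise one observation at a time. The idea that injected noise hides centered minibatch noise to second order appears, for Gaussian noise, in Das et al. (2023) and Paulin and Whalley (2026a). For the CIR process the amount of smoothing is random and degenerates at zero, and this determines the rate. Proofs are given in the appendices.

## 2 Stochastic Gradient MCMC for Dirichlet Posteriors

### 2.1 The SCIR Algorithm

Let $z_1,\dots,z_N\in\{e_1,\dots,e_d\}$ be categorical data, with $N_j$ observations in category $j$. Under a symmetric Dirichlet prior with parameter $\alpha>0$, the posterior is $\mathrm{Dir}(a)$, where $a_j=\alpha+N_j$. Write $|x|=\sum_jx_j$ for a nonnegative vector $x$, and set $A=|a|$. The posterior is the law of $\theta/|\theta|$ when $\theta\sim\pi:=\bigotimes_j\mathrm{Gamma}(a_j,1)$.

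At each iteration SCIR draws a fresh uniform subset $S\subset\{1,\dots,N\}$ of size $n$ and sets $\hat a_j=\alpha+(N/n)\sum_{i\in S}z_{ij}$. It then runs the independent diffusions
$$d\theta_j=(\hat a_j-\theta_j)\,dt+\sqrt{2\theta_j}\,dW_j$$
exactly for time $h$. Let $\hat\theta_M$ be the state after $M$ iterations from $\theta_0$. The output is $\hat\omega_M=\hat\theta_M/|\hat\theta_M|$. We write $\theta_M$ for the full-data chain, which uses $a$ in place of $\hat a$.

### 2.2 The Moments of SCIR

By Baker et al. (2018, Corollary 4.2), coordinate $j$ has limiting mean $a_j$ and limiting variance $a_j+\tanh(h/2)\operatorname{Var}(\hat a_j)$. Suppose $n\le N/2$ and $1\le N_j\le N/2$. Then the relative inflation of the variance is of order
$$\delta:=\frac Nn(1-e^{-h}).$$
All such categories look alike by this measure. To find the error of the whole sample we must also handle the boundary, the dependence caused by the shared minibatch, and the normalization.

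## 3 A Poisson Representation of SCIR

For $0\le u\le v$ and $b\ge0$, let $Q^b_{u,v}$ be the law on $[0,\infty)$ with Laplace transform
$$\Big(\frac{1+\lambda u}{1+\lambda v}\Big)^b=\exp\Big(-b\int_u^v\frac{\lambda\,dt}{1+\lambda t}\Big).\tag{3.1}$$
To sample it, take a Poisson process of intensity $b\,dt/t$ on $(u,v]$ and sum independent exponential variables whose means are its points (see Lawrance, 1982). Its Lévy density is $b\,w_{u,v}$, where
$$w_{u,v}(y)=\int_u^vt^{-2}e^{-y/t}\,dt.$$
These laws form a convolution semigroup in the shape $b$, and adjacent intervals combine by convolution. Also $Q^b_{0,1}=\mathrm{Gamma}(b,1)$. For a vector $b$, the same symbol denotes the product law.

Set $t_m=1-e^{-mh}$ and call $(t_{m-1},t_m]$ the $m$th *cell*. Write $\Delta_m$ for its length and $Q_m^b=Q^b_{t_{m-1},t_m}$. The following is a joint form of the MGF theorem of Baker et al. (2018, Theorem 4.1).

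**Proposition 3.1.** *There is a law $\rho_M$, depending only on $\theta_0$ and $Mh$, such that*
$$\hat\theta_M\sim\rho_M*\mathbb EQ_1^{\hat a}*\cdots*\mathbb EQ_M^{\hat a},\qquad\theta_M\sim\rho_M*Q_1^a*\cdots*Q_M^a.$$
*The stationary state $\hat\theta_\infty$ has law $\mathbb EQ_1^{\hat a}*\mathbb EQ_2^{\hat a}*\cdots$, and*
$$\max\{d_{TV}(\hat\theta_M,\hat\theta_\infty),\ d_{TV}(\theta_M,\pi)\}\le\frac{|\theta_0|+A}{e^{Mh}-1}.\tag{3.2}$$

We call a cell *noisy* if it contributes $\mathbb EQ_m^{\hat a}$, and *exact* if it contributes $Q_m^a$. Cells near zero correspond to the most recent minibatches.

## 4 Theoretical Analysis

Let $s=\#\{j:N_j\ge1\}$, and let $s_1=\#\{j:N_j=1\}$ be the number of *singletons*. Define
$$\Phi=\sqrt s+s_1^{1/(1+\alpha)},\qquad\Phi^+=\begin{cases}\Phi,&\alpha\ne1,\\ \sqrt s+\sqrt{s_1}\log(e+s_1),&\alpha=1.\end{cases}$$

**Theorem 4.1.** *For every $\alpha>0$ there are constants $c,C>0$, depending only on $\alpha$, with the following property. For every dataset with $s\ge2$, every $1\le n\le N/2$ and every $h>0$,*
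$$c\min\{1,\delta\Phi\}\ \le\ d_{TV}(\hat\omega_\infty,\mathrm{Dir}(a))\ \le\ d_{TV}(\hat\theta_\infty,\pi)\ \le\ C\min\{1,\delta\Phi^+\}.\tag{4.1}$$
*Moreover, for every $M\ge1$ and every starting point,*
$$d_{TV}(\hat\theta_M,\theta_M)\le\frac{C\delta\Phi^+}{1-e^{-Mh}}.\tag{4.2}$$

The lower bound holds on the simplex itself, so normalizing does not reduce the order of the error. The two terms of $\Phi$ have a simple interpretation. Inflating $s$ variances by a fraction $\delta$ becomes detectable when $\delta\sqrt s$ is of order one. Minibatch noise also distorts the law within about $\delta$ of zero, and the smallest singleton coordinate is typically of size $s_1^{-1/(1+\alpha)}$. The same exponent is familiar from location families with non-smooth densities (Ibragimov and Has'minskii, 1981).

The theorem leads to the following tuning rule.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $0<\varepsilon<1$. Then $d_{TV}(\hat\omega_M,\mathrm{Dir}(a))\le\varepsilon$ whenever*
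$$h\le\frac{\varepsilon n}{2CN\Phi^+},\qquad M\ge\frac1h\log\Big(1+\frac{2(|\theta_0|+A)}\varepsilon\Big).$$
*Conversely, if $\varepsilon<c$, then a stationary error of at most $\varepsilon$ requires $1-e^{-h}\le\varepsilon n/(cN\Phi)$. For every $h$ the normalized output is unbiased: $\mathbb E\hat\omega_\infty=a/A$.*

Baker et al. (2018) state their theorem for one coordinate, with data that need not be categorical. Our method covers that setting too.

**Theorem 4.3.** *Run scalar SCIR with independent copies of a fixed nonnegative estimate $\hat a$ that has mean $a>0$ and $0<\operatorname{Var}(\hat a)<\infty$. If $a\ne1$, then as $h\to0$,*
$$d_{TV}(\hat\theta_\infty,\mathrm{Gamma}(a,1))\asymp h^{\min\{a,1\}}.$$
*If $a=1$, the distance lies between constant multiples of $h$ and $h\log(1/h)$. The constants depend on the law of $\hat a$.*

## 5 Examples

**Empty categories.** The sparse experiment of Baker et al. (2018) has counts $800$, $100$ and $100$, with seven empty categories. Here $\Phi=\sqrt3$, so the error is of order $\min\{1,\delta\}$. This remains true however many empty categories are added.

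**Rare categories.** Fix $\alpha<1$ and compare two datasets of size $N$. In the first every observed category occurs twice, and in the second every observed category occurs once. Both have relative variance inflation of order $\delta$. Now let $N\to\infty$ with $N^{-1/(1+\alpha)}\ll\delta\ll N^{-1/2}$. The error tends to zero for the first dataset and stays bounded away from zero for the second. For $\alpha=0.1$, the admissible $\delta$ falls from order $N^{-1/2}$ to order $N^{-10/11}$.

## 6 Discussion

We have found the order of the stationary error of SCIR jointly in the data, the dimension, the minibatch size and the stepsize. The sampler is insensitive to empty categories, but under a sparse prior it is sensitive to categories seen once. A logarithmic gap remains at $\alpha=1$ when there are many singletons, and our constants are not uniform in $\alpha$. Like the earlier theory, ours holds the data fixed. Extending it to latent allocations that are resampled during the run would be a useful next step.

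## A Proofs

Constants $c,C>0$ may change from line to line. Except in Section A.6, they depend only on $\alpha$. We write $\|\cdot\|$ for the total variation norm of a signed measure, so that $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|$. Convolution with a probability measure does not increase this norm. The lemmas stated below are proved in Appendix B.

### A.1 Proof of Proposition 3.1

One CIR step with shape $b$ from $x$ has Laplace transform $(1+\lambda t_1)^{-b}e^{-xr(\lambda)}$, where $r(\lambda)=\lambda e^{-h}/(1+\lambda t_1)$. By induction, the iterates of $r$ satisfy
$$r^{(m)}(\lambda)=\frac{\lambda e^{-mh}}{1+\lambda t_m},\qquad1+t_1r^{(m-1)}(\lambda)=\frac{1+\lambda t_m}{1+\lambda t_{m-1}}.$$
Given the minibatches, the coordinates are independent. Conditioning backwards, the $m$th most recent minibatch contributes the transform (3.1) of cell $m$. The remaining factor, $\exp\{-\sum_j\theta_{0j}r^{(M)}(\lambda_j)\}$, is the transform of a compound Poisson law $\rho_M$ with rate $|\theta_0|/(e^{Mh}-1)$. Averaging over the independent minibatches gives the two representations.

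The cells beyond $M$ contain on average $A\log(1/t_M)\le A/(e^{Mh}-1)$ Poisson points. So the probability that these cells or $\rho_M$ contribute anything is at most the right side of (3.2). This proves (3.2) and identifies the stationary law. ∎

### A.2 Properties of the Minibatch

We use three standard results on sampling without replacement.

First, the expectation of a continuous convex function of the sample sum is at most its value for sampling with replacement (Hoeffding, 1963, Theorem 4). Let $H$ count the minibatch points in a fixed set of $N'$ observations. It follows that, for $x,\ell\ge0$,
$$\mathbb Ee^{-xH}\le e^{-(nN'/N)(1-e^{-x})},\qquad\mathbb Ee^{-\ell(NH/n-N')}\le e^{N'\min\{\ell,\,N\ell^2/(2n)\}}.\tag{A.1}$$

Second, $H$ is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

Third, the category counts in independent minibatches are negatively associated. That is, increasing functions of disjoint sets of counts have nonpositive covariance (Joag-Dev and Proschan, 1983).

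We also reveal the minibatch one point at a time. Let $b^k$ be the conditional mean of $\hat a$ after $k$ draws, so that $b^0=a$, $b^n=\hat a$ and $|b^k|=A$. Let $P=P^k$ be the vector of category proportions among the points left before draw $k$, and let $J\sim P$ be the category drawn.

**Lemma A.1.** *If $n\le N/2$, then*
$$b^k-b^{k-1}=\gamma_k(e_J-P),\qquad\gamma_k=\frac{N(N-n)}{n(N-k)}\in\Big[\frac N{2n},\frac Nn\Big].$$
*Moreover $b^{k-1}-\gamma_kP\ge0$, $\mathbb EP_j=N_j/N$, $P_j\le2N_j/N$ and $\operatorname{Var}(b_j^k)\le(N/n)N_j$.*

### A.3 Proof of Theorem 4.1: Upper Bounds

Fix a cell $(u,v]$ of length $\Delta$, write $Q^b=Q^b_{u,v}$, and set $\bar b=N/n$. For a law $\mu$ on $[0,\infty)$, let $R(b)=d(Q^b*\mu)/d\mu$. We say that $\mu$ has *sensitivity* $V$ for this cell if $R$ exists and is a $C^2$ curve in $L^2(\mu)$ on $[0,\bar b]$, with
$$\|R'(0)\|_{L^2(\mu)}^2\le V,\qquad\sup_{0\le b\le\bar b}\|R''(b)\|_{L^2(\mu)}\le V.$$

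**Lemma A.2.** *If $\mu_j$ has sensitivity $V_j$ for each $j$, then*
$$\Big\|(\mathbb EQ^{\hat a}-Q^a)*\bigotimes_j\mu_j\Big\|\le\frac{4N}n\Big(\sum_jN_j^2V_j^2\Big)^{1/2}.$$

**Lemma A.3.** *(i) If $\kappa\ge5$ and $B\ge\max\{v,\bar b\Delta\}$, then the law of $B\cdot\mathrm{Gamma}(\kappa,1)$ has sensitivity $C\Delta^2/(\kappa B^2)$.*

*(ii) Let $u>0$, let $\mu$ be compound Poisson with Lévy density $\eta>0$, and set $I=\int w_{u,v}^2/\eta$. If $\bar b^2I\le64$, then $\mu$ has sensitivity $CI$.*

**Lemma A.4.** *For a scalar $a>0$, let $\kappa=\lceil a\rceil+4$. There is a random variable $B\in(0,1)$ with*
$$\mathbb P(B<x)\le16\min\{1,4x\}^a$$
*and the following property. For each $t\in(0,1]$, it can be coupled with $X\sim Q^a_{t,1}$ so that, on $\{B\ge t\}$, the conditional law of $X$ given $B$ has the law of $B\cdot\mathrm{Gamma}(\kappa,1)$ as a convolution factor.*

It suffices to prove (4.2). The last inequality of (4.1) then follows from (3.2), and the middle one holds because normalization is a measurable map.

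Empty categories are exact and independent of the others, so we discard them. We also drop $\rho_M$ and rescale space by $1/t_M$. Renaming $\delta/t_M$ as $\delta$, we have a finite partition of $(0,1]$ with $(N/n)\Delta_m\le\delta$. We must show that making every cell exact changes the law by at most $C\delta\Phi^+$. We may assume $\delta\Phi^+\le1/100$, so that $\Delta_m\le\delta/2\le1/200$.

**Step 1: cells with $t_m>1/2$.** For these cells $w_{u,v}(y)\le5\Delta e^{-y}$. Let $G$ and $G'$ be the families of cells contained in $(2/3,5/6]$ and $(5/6,1]$ respectively. Each has total length at least $1/7$.

Suppose that in coordinate $j$ one of these families carries shapes $b_l$ with
$$\sum_lb_l\Delta_l\ge N_j/28.\tag{A.2}$$
Its contribution is then compound Poisson with $\eta(y)\ge N_je^{-3y/2}/28$. Hence $I\le1400\Delta^2/N_j$, and Lemma A.3(ii) gives $N_jV_j\le C\Delta^2$.

Condition on the minibatches of $G$. Applying (A.1) with $x=N\Delta_l/(n\delta)\le1$ gives
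$$\mathbb E\exp\Big(-\delta^{-1}\sum_{l\in G}\Delta_l\hat a_{lj}\Big)\le e^{-N_j/(14\delta)}.$$
So (A.2) holds for all $j$, except on an event of probability at most $se^{-1/(28\delta)}\le Cs\delta^2$. Outside that event, use $G$ in Lemma A.2 to make the cells with $t_m>5/6$ exact, one at a time. The family $G'$ is now exact and satisfies (A.2). Use it to replace the cells with $1/2<t_m\le5/6$. The total cost is at most
$$Cs\delta^2+C\frac Nn\sqrt s\sum_m\Delta_m^2\le C\delta\sqrt s.$$

**Step 2: cells with $\delta<t_m\le1/2$.** Replace these from right to left. When we reach $(u,v]$, the law has the factor $Q^a_{v,2v}*Q^a_{2v,1}$. Apply Lemma A.4 independently to the coordinates of $Q^a_{2v,1}$, and condition on the resulting variables $B_j$.

If $B_j\ge2v$, take $\mu_j$ to be the gamma factor. Lemma A.3(i) gives $N_jV_j\le C\Delta^2/B_j^2$. Otherwise take $\mu_j=Q^{a_j}_{v,2v}$. Since $u\ge v/2$,
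$$w_{u,v}(y)\le\frac{4\Delta}{v^2}e^{-y/v},\qquad\eta(y)\ge\frac{a_j}{4v}e^{-y/v},\qquad I\le\frac{64\Delta^2}{a_jv^2},$$
and Lemma A.3(ii) applies because $\bar b\Delta\le\delta<v$. In both cases $N_jV_j\le C\Delta^2(B_j\vee v)^{-2}$. By Lemma A.2, replacing this cell costs at most $C\delta\Delta\Psi(v)$, where
$$\Psi(t)=\mathbb E\Big(\sum_j(B_j\vee t)^{-4}\Big)^{1/2}.$$

**Step 3: cells with $t_m\le\delta$.** The law now has the factor $Q^a_{\delta,1}$. Apply Lemma A.4 to it and condition on the $B_j$, once for all the remaining cells. The probability that some $B_j<\delta$ is at most $C(s\delta^2+s_1\delta^{1+\alpha})\le C\delta\Phi$. Outside that event Lemma A.3(i) applies in every coordinate, and the expected cost of each cell is again at most $C\delta\Delta\Psi(v)$.

Since $\Psi$ is decreasing, the three steps together cost at most
$$C\delta\Phi+C\delta\int_0^1\Psi(t)\,dt.$$

**Step 4: the integral.** For $0<p\le a_j$ and $r>p$, Lemma A.4 gives
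$$\mathbb E(B_j\vee t)^{-r}=\int_t^\infty rx^{-r-1}\mathbb P(B_j<x)\,dx\le C_{p,r}\,t^{p-r}.\tag{A.3}$$
The square root is subadditive, so we may treat groups of categories separately.

The categories with $a_j>2$ all satisfy $a_j\ge p$ for some $p\in(2,3]$ depending only on $\alpha$. By Jensen's inequality and (A.3), they contribute at most $C\sqrt s\int_0^1t^{p/2-2}dt\le C\sqrt s$.

Only singletons remain, and only when $\alpha\le1$. Put $p=1+\alpha$. Their contribution to $\Psi(t)$ is at most
$$\min\Big\{s_1\mathbb E(B\vee t)^{-2},\ \big(s_1\mathbb E(B\vee t)^{-4}\big)^{1/2}\Big\}.$$
If $\alpha<1$, split the integral at $t_*=s_1^{-1/p}$ to obtain the bound
$$Cs_1\int_0^{t_*}t^{p-2}dt+C\sqrt{s_1}\int_{t_*}^\infty t^{p/2-2}dt\le Cs_1^{1/p}.$$
If $\alpha=1$, the two terms in the minimum are at most $Cs_1\log(e/t)$ and $C\sqrt{s_1}/t$. Splitting at $1/s_1$ gives $C\sqrt{s_1}\log(e+s_1)$. Thus $\int_0^1\Psi\le C\Phi^+$ in every case. ∎

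### A.4 Proof of Theorem 4.1: Lower Bound

We return to the original cells, which satisfy
$$\Delta_1=\frac{\delta n}N,\qquad\Delta_m=(1-t_{m-1})\Delta_1,\qquad\frac{\Delta_1}2\le\sum_m\Delta_m^2\le\Delta_1.$$
Put $\ell_m(\lambda)=\int_{t_{m-1}}^{t_m}\lambda(1+\lambda t)^{-1}dt$. By Proposition 3.1,
$$\mathbb Ee^{-\lambda\hat\theta_{\infty,j}}=(1+\lambda)^{-a_j}\prod_m\mathbb Ee^{-\ell_m(\lambda)(\hat a_j-a_j)}.\tag{A.4}$$
Every factor of the product is at least one, by Jensen's inequality.

Whenever the shapes in every cell sum to $A$, the total $|\theta|$ has law $\mathrm{Gamma}(A,1)$. Since $A\ge2+2\alpha$, this gives
$$\mathbb E\,A^2|\theta|^{-2}\le C,\qquad\mathbb E\big|A/|\theta|-1\big|\le CA^{-1/2}.\tag{A.5}$$

We need an exact formula for the bias of a test function on the simplex. For $m\ge1$ and $1\le k\le n$, let $\mathbb E_{mk}$ denote expectation in the following experiment.

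1. Draw the first $k-1$ points of a minibatch, which we call the *history*. Draw $J,K,K'$ independently from $P=P^k$.
2. Draw $\tau$ with density $2(1-\tau)$ on $[0,1]$, and set $b=b^{k-1}+\tau\gamma_k(e_J-P)$.
3. Draw $\theta\sim\nu_m*Q_m^b$. Here $\nu_m$ is the convolution of the noisy cells $l<m$ and the exact cells $l>m$.
4. Independently draw $U,U'$ uniform on $[0,1]$, and $Y,Y'$ each distributed as $t\cdot\mathrm{Gamma}(2,1)$ with $t$ uniform on cell $m$.

Set $x=e_J-e_K$ and $x'=e_J-e_{K'}$, and define
$$\theta^*=\theta+Y(e_K+Ux)+Y'(e_{K'}+U'x'),\qquad Z=|\theta^*|=|\theta|+Y+Y',\qquad\omega^*=\theta^*/Z.$$
Conditionally on stages 1 and 2, $|\theta|\sim\mathrm{Gamma}(A,1)$. Also $x_ix_i'\ge0$ for every $i$, and $x_jx_j'=1$ on the event $E_j=\{J=j,\,K\ne j,\,K'\ne j\}$.

**Lemma A.5.** *Let $f$ be $C^2$ near the simplex, let $\omega\sim\mathrm{Dir}(a)$, and put $\beta_{mk}=\gamma_k^2\Delta_m^2/2$. Then*
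$$\mathbb Ef(\hat\omega_\infty)-\mathbb Ef(\omega)=\sum_{m,k}\beta_{mk}\,\mathbb E_{mk}\big[Z^{-2}\,x^\top\nabla^2f(\omega^*)\,x'\big].$$

By Lemma A.1, the weights $\beta_{mk}$ sum to at most $N\delta/2$. Those with $k\le\lceil n/2\rceil$ sum to at least $N\delta/32$.

**Step 1: large $\delta$.** We find $\delta_0=\delta_0(\alpha)\ge1$ such that the distance is at least $c$ whenever $\delta\ge\delta_0$.

Let $\delta\ge1$, choose $j$ with $1\le N_j\le N/2$, and set $\lambda=(N_j\min\{\delta,N_j\})^{-1/2}$. Then $\lambda^2N_j\le1$ and $N_j\min\{\lambda,\lambda^2\delta\}=1$. Define $\hat X=\lambda(\hat\theta_{\infty,j}-a_j)$, and define $X$ in the same way under $\pi$. We have $\mathbb Ee^{-2X}\le e^{2\lambda^2a_j}\le C$. By (A.1) and (A.4), $\mathbb Ee^{-2\hat X}\le e^2\,\mathbb Ee^{-2X}\le C$.

The minibatch count $H$ of category $j$ has variance at least $nN_j/(4N)$. Apply the inequality $e^{-y}-1+y\ge\frac13\min\{|y|,y^2\}$ to each of its centered Bernoulli summands. This gives
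$$\mathbb Ee^{-y(H-\mathbb EH)}\ge1+c\,\frac{nN_j}N\min\{y,y^2\},\qquad y\ge0.$$
The cells with $t_{m-1}\le1/2$ have total length at least $1/2$. They satisfy $\ell_m(\lambda)\ge\lambda\Delta_m/2$ and $(N/n)\ell_m(\lambda)\ge\lambda\delta/4$. The product in (A.4) is therefore at least $1+cN_j\lambda\min\{1,\lambda\delta\}=1+c$. Since $\mathbb Ee^{-X}\ge1$, we obtain $\mathbb Ee^{-\hat X}-\mathbb Ee^{-X}\ge c$.

By the second moment bound, $\psi(y)=\min\{e^{-y},L\}$ satisfies $\mathbb E\psi(\hat X)-\mathbb E\psi(X)\ge c/2$ for some $L=L(\alpha)$. To obtain a function on the simplex, replace $\theta_j$ by $A\theta_j/|\theta|$ in the definitions of $X$ and $\hat X$. Since $|\psi(y)-\psi(y')|\le L|y-y'|^{1/2}$, the Cauchy-Schwarz inequality and (A.5) show that each expectation changes by at most
$$CL(\lambda a_j/\sqrt A)^{1/2}\le CL\delta^{-1/4}.$$
Here we used $\delta\le N\le A$. The claim follows by taking $\delta_0$ large.

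**Step 2: the term $\delta\sqrt s$.** Suppose $\delta\le\delta_0$. Put $r=\min\{s-1,\lceil\delta^{-2}\rceil\}$, so that
$$c\min\{1,\delta\sqrt s\}\le\delta\sqrt r\le C.$$
Choose a set $\mathcal J$ of $r$ categories with $1\le N_j\le N/2$. Define
$$g_i(y)=\sqrt{1+(y-a_i)^2/a_i},\qquad T(\theta)=\sum_{i\in\mathcal J}g_i(\theta_i),\qquad\|y\|_*=\sum_{i\in\mathcal J}\frac{|y_i|}{\sqrt{a_i}}.$$
Then $T$ is 1-Lipschitz for $\|\cdot\|_*$, and $g_i''=1/(a_ig_i^3)$. Let $T_0=\int T\,d\pi$ and $\sigma=L\sqrt r$, with a new constant $L\ge1$. Our test function is
$$f(\omega)=\arctan\big((T(A\omega)-T_0)/\sigma\big).$$

Fix $k\le\lceil n/2\rceil$ and $j\in\mathcal J$. Then $P_j\le4N_j/(3N)\le2/3$, so $\mathbb P(E_j)\ge N_j/(9N)$. Conditioning on $E_j$ therefore multiplies the probability of any history by at most 18. We claim that, given $E_j$, with probability at least $1/2$,
$$Z\le CA,\qquad|T(A\omega^*)-T_0|\le C\sqrt r,\qquad g_j(A\omega_j^*)\le C.\tag{A.6}$$

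To prove this, realize the contribution of cell $m$ by independent subordinators evaluated at the times $b_i$. Let $\theta^\circ$ be the vector obtained by evaluating them at $a_i$ instead. It has mean $a$, it is independent of stages 1 and 2, and $\operatorname{Var}(\theta_i^\circ)\le(1+\delta)a_i$.

The second derivative of $\mathbb Eg_i$ with respect to the shape of cell $l$ lies between $0$ and $(\int y\,w_{t_{l-1},t_l}(y)\,dy)^2\sup g_i''=\Delta_l^2/a_i$. Making the noisy cells exact one at a time, Taylor's formula gives $|\mathbb ET(\theta^\circ)-T_0|\le\delta r/2$.

Next write each $g_i$ as a difference of two increasing $a_i^{-1/2}$-Lipschitz functions. Given the minibatches, the coordinates of $\theta^\circ$ are independent, and each is stochastically increasing in its own counts. Negative association then gives $\operatorname{Var}T(\theta^\circ)\le4(1+\delta)r$. Hence
$$\mathbb E|T(\theta^\circ)-T_0|\le C\sqrt r.$$

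Given $b$, the mean of $|\theta_i-\theta_i^\circ|$ is $\Delta_m|b_i-a_i|$. By Lemma A.1,
$$\mathbb E\big[\|\theta^*-\theta^\circ\|_*\mid E_j\big]\le\Delta_m\big(18r\sqrt{N/n}+2N/n\big)+4\le C\sqrt r.$$
Finally, $\|A\omega^*-\theta^*\|_*=|A/Z-1|\,\|\theta^*\|_*$. Given $E_j$, the first factor has mean at most $CA^{-1/2}$, by (A.5) and $\mathbb E(Y+Y')\le4$. The second has mean at most $\sum_{i\in\mathcal J}\sqrt{a_i}+C\sqrt r\le C\sqrt{rA}$.

Markov's inequality now gives the first two bounds in (A.6) with probability at least $3/4$. The same argument with $\{j\}$ in place of $\mathcal J$ gives the third, since $\int g_j\,d\pi\le\sqrt2$. This proves the claim.

The second derivative of $\arctan$ is bounded by one in absolute value, so
$$x^\top\nabla^2f(\omega^*)x'\ge\frac{A^2}\sigma\,\frac{\sum_{i\in\mathcal J}g_i''(A\omega_i^*)x_ix_i'}{1+(T(A\omega^*)-T_0)^2/\sigma^2}-\frac{A^2}{\sigma^2}\|x\|_*\|x'\|_*.$$
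Multiply by $Z^{-2}$ and take expectations. The first term is always nonnegative. For $k\le\lceil n/2\rceil$, (A.6) shows that its expectation is at least
$$\frac c\sigma\sum_{j\in\mathcal J}\frac{N_j}{Na_j}\ge\frac{cr}{N\sigma}.$$
Since $\mathbb E\|x\|_*\|x'\|_*\le4r/N$, the second term has expectation at most $Cr/(N\sigma^2)$, by (A.5). These constants do not depend on $L$. For large $L$, Lemma A.5 gives
$$\mathbb Ef(\hat\omega_\infty)-\mathbb Ef(\omega)\ge\delta r\Big(\frac c\sigma-\frac C{\sigma^2}\Big)\ge c'\delta\sqrt r.$$
As $f$ is bounded, Steps 1 and 2 show that for every $\delta$,
$$d_{TV}(\hat\omega_\infty,\mathrm{Dir}(a))\ge c\min\{1,\delta\sqrt s\}.\tag{A.7}$$

**Step 3: singletons.** Put $p=1+\alpha$. We will choose a new constant $L\ge2$ and then an integer $r_0\ge5$, both depending only on $\alpha$. Set
$$r=\min\{s_1,\lfloor(L\delta)^{-p}\rfloor\},\qquad\lambda=Lr^{1/p}.$$
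If $r<r_0$, then $\min\{1,\delta s_1^{1/p}\}\le C\min\{1,\delta\}$ and (A.7) suffices. So assume $r\ge r_0$. Then $c\min\{1,\delta s_1^{1/p}\}\le\delta\lambda\le1$.

Let $\mathcal J$ be a set of $r$ singletons. Define
$$\chi_j=e^{-\lambda A\omega_j},\qquad f=\prod_{j\in\mathcal J}(1-\chi_j),\qquad f_j=\prod_{i\in\mathcal J\setminus\{j\}}(1-\chi_i).$$
For distinct $i,j\in\mathcal J$ we have $\partial_j^2f=-(\lambda A)^2\chi_jf_j$ and $0\le\partial_i\partial_jf\le(\lambda A)^2\chi_i\chi_j$. For $i\ne j$, the product $x_ix_j'$ can be positive only if $(i,j)=(K,K')$. Therefore
$$-\frac{x^\top\nabla^2f\,x'}{(\lambda A)^2}\ge\sum_{j\in\mathcal J}\mathbf 1_{E_j}\chi_jf_j-\mathbf 1\{K,K'\in\mathcal J,\ K\ne K'\}\,\chi_K\chi_{K'}.\tag{A.8}$$

Evaluate these functions at $\omega^*$, and let $\mathbb E'$ denote expectation given stages 1 and 2. For a singleton, $-1\le b_j-a_j\le N/n$. Also, by the Cauchy-Schwarz inequality,
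$$\sum_l\ell_l(\lambda/2)^2\le\Delta_1\int_0^\infty\frac{(\lambda/2)^2\,dt}{(1+\lambda t/2)^2}=\frac{\lambda\Delta_1}2.$$
We bound the noisy cells below by Jensen's inequality, and above by (A.1) with $N'=2$. For distinct $i,j\in\mathcal J$ this gives
$$\mathbb E'e^{-2\lambda\theta_j}\ge e^{-2\lambda\delta}(1+2\lambda)^{-p}\ge c\lambda^{-p},$$
$$\mathbb E'e^{-\lambda(\theta_i+\theta_j)/2}\le e^{\lambda\delta/2+\lambda\Delta_1}(1+\lambda/2)^{-2p}\le C\lambda^{-2p}.$$

Since $A\ge r\ge5$, gamma tail bounds and the Cauchy-Schwarz inequality give
$$\mathbb E'\big[(1+A^2Z^{-2})\mathbf 1\{Z\notin[A/2,2A]\}\big]\le Ce^{-cr}.$$
For $r_0$ large in terms of $L$, this is at most $\lambda^{-2p}=L^{-2p}r^{-2}$. When $Z\in[A/2,2A]$, we have $e^{-2\lambda(\theta_j+Y+Y')}\le\chi_j\le e^{-\lambda\theta_j/2}$. If $t_m\le1/\lambda$, then $\mathbb Ee^{-2\lambda Y}\ge1/9$. With constants independent of $L$, we conclude that
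$$\mathbb E'[A^2Z^{-2}\chi_i\chi_j]\le C\lambda^{-2p}\quad\text{for all }m,$$
$$\mathbb E'[A^2Z^{-2}\chi_j]\ge c\lambda^{-p}-\lambda^{-2p}\quad\text{if }t_m\le1/\lambda.$$
Now $f_j\ge1-\sum_{i\in\mathcal J\setminus\{j\}}\chi_i$ and $r\lambda^{-p}=L^{-p}$. So we can fix $L$ such that $\mathbb E'[A^2Z^{-2}\chi_jf_j]\ge c\lambda^{-p}$ whenever $t_m\le1/\lambda$.

Since $\Delta_1\le1/(2\lambda)$, the cells with $t_m\le1/\lambda$ have total length at least $1/(2\lambda)$. Each has length at least $\Delta_1/2$, so their weights $\beta_{mk}$ sum to at least $N\delta/(32\lambda)$. By Lemma A.1,
$$\sum_{j\in\mathcal J}\mathbb P(E_j)\ge\frac r{4N},\qquad\mathbb P(K,K'\in\mathcal J)\le\Big(\frac{2r}N\Big)^2.$$
Substituting (A.8) into Lemma A.5 gives
$$\mathbb Ef(\omega)-\mathbb Ef(\hat\omega_\infty)\ge\lambda^2\Big[c\,\frac{N\delta}\lambda\,\frac rN\,\lambda^{-p}-CN\delta\,\frac{r^2}{N^2}\,\lambda^{-2p}\Big]\ge\delta\lambda L^{-p}\big(c-C\lambda^{-\alpha}\big).$$
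For $r_0$ large this is at least $c'\delta\lambda$. Since $0\le f\le1$, the distance is at least $c\min\{1,\delta s_1^{1/p}\}$. Together with (A.7), this proves the lower bound. ∎

### A.5 Proof of Corollary 4.2

We have $\delta\le Nh/n$. Under the stated conditions, the upper bounds in (3.2) and (4.1) are each at most $\varepsilon/2$. The converse follows from the lower bound in (4.1). Unbiasedness follows from Lemma A.5 with $f$ linear. ∎

### A.6 Proof of Theorem 4.3

Constants now depend on the law of $\hat a$. Proposition 3.1 holds with the same proof.

For the upper bound, follow Section A.3 with $\bar b=2$, $\delta=2\max_m\Delta_m$, and $a$ in place of $N_j$. For small $h$ and large $M$ we have $\delta\asymp h$. By the semigroup property, the curve $b\mapsto Q^b*\mu$ has second derivative $Q^b*(R''(0)\mu)$ for every $b\ge0$. Taylor's formula therefore replaces Lemma A.2 by
$$\|(\mathbb EQ^{\hat a}-Q^a)*\mu\|\le\tfrac12\operatorname{Var}(\hat a)\,V.$$
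In Step 1, condition (A.2) fails with probability at most $Ch$, by Chebyshev's inequality. In Step 3, $\mathbb P(B<\delta)\le Ch^a$. Step 2 has $v>\delta$, and the estimate in Step 3 is used only when $B\ge\delta$. The total cost is thus at most
$$Ch+Ch^a+Ch\int_0^1\mathbb E(B\vee t\vee\delta)^{-2}dt.$$
The integral is at most $2\mathbb E(B\vee\delta)^{-1}\le C+C\int_\delta^1x^{a-2}dx$. This gives the upper bounds for $a<1$, $a=1$ and $a>1$.

For the lower bound, the inequality $e^{-y}-1+y\ge\frac13\min\{|y|,y^2\}$ gives $\mathbb Ee^{-\ell(\hat a-a)}\ge1+c\ell^2$ for $0\le\ell\le1$. Use the test function $e^{-\lambda\theta}$ and (A.4). The choice $\lambda=1$ gives a bias of at least $c\sum_m\Delta_m^2\ge ch$. The choice $\lambda=1/t_1$ has $\ell_1(\lambda)=\log2$, and gives a bias of at least $c(1+1/t_1)^{-a}\ge ch^a$. ∎

## B Proofs of Lemmas

### B.1 Proof of Lemma A.1

If $J_1,\dots,J_{k-1}$ are the categories already drawn, then
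$$b^{k-1}=\alpha\mathbf 1+\frac Nn\Big(\sum_{l<k}e_{J_l}+(n-k+1)P\Big).$$
After the next draw, the remaining proportions are $((N-k+1)P-e_J)/(N-k)$. Substitution gives the stated increment. Nonnegativity follows from $\gamma_k\le N/n$. By symmetry $\mathbb EP_j=N_j/N$, and $P_j\le N_j/(N-k+1)\le2N_j/N$. Finally, $b^k$ is a conditional mean of $\hat a$, so $\operatorname{Var}(b_j^k)\le\operatorname{Var}(\hat a_j)\le(N/n)N_j$. ∎

### B.2 Proof of Lemma A.2

Let $\mu=\bigotimes_j\mu_j$. By Lemma A.1,
$$\mathbb EQ^{\hat a}-Q^a=\sum_{k=1}^n\mathbb E\Big[Q^{b^{k-1}-\gamma_kP}*\Big(\sum_jP_jQ^{\gamma_ke_j}-Q^{\gamma_kP}\Big)\Big].$$
Fix $P$ and $\gamma=\gamma_k$, and put $D=(\sum_jP_j^2V_j^2)^{1/2}$. After convolution with $\mu$, the inner difference has $\mu$-density $\sum_jP_jR_j(\gamma)-\prod_jR_j(\gamma P_j)$. We compare both terms with $1+\gamma\sum_jP_jR_j'(0)$.

Under $\mu$, the variables $R_j(\gamma)-1-\gamma R_j'(0)$ are independent and centered, with $L^2$ norms at most $\gamma^2V_j/2$. So the first comparison costs at most $\gamma^2D/2$.

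For the second, let $\zeta(b)=Q^{bP}*\mu$. The semigroup property gives $\zeta''(b)=Q^{bP}*\zeta''(0)$. The density of $\zeta''(0)$ is
$$\sum_jP_j^2R_j''(0)+\sum_{i\ne j}P_iP_jR_i'(0)R_j'(0).$$
The $R_j'(0)$ are independent and centered, so
$$\|\zeta''(b)\|\le(1+\sqrt2)\sum_jP_j^2V_j\le(1+\sqrt2)D.$$
By Taylor's formula, draw $k$ costs at most $(2+\sqrt2)\gamma^2D/2\le2\gamma^2D$ in total. Sum over the $n$ draws, using $\gamma\le N/n$ and $P_j\le2N_j/N$. ∎

### B.3 Proof of Lemma A.3

(i) Let $\varphi$ be the density of $B\cdot\mathrm{Gamma}(\kappa,1)$, and set $\|g\|_\varphi^2=\int_0^\infty g^2/\varphi$. The inverse moments of the gamma law give
$$\|\varphi'\|_\varphi^2=\frac1{B^2(\kappa-2)},\qquad\|\varphi''\|_\varphi^2=\frac{2\kappa+4}{B^4(\kappa-2)(\kappa-3)(\kappa-4)}.$$
Since $\varphi(x+y)\ge e^{-y/B}\varphi(x)$, a shift to the right by $y$ has operator norm at most $e^{y/(2B)}$. These shifts are strongly continuous.

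Let $W$ be the measure with density $\int_u^vt^{-1}e^{-y/t}dt$. Using (3.1) and $\varphi(0)=\varphi'(0)=0$, Laplace transforms show that
$$\partial_b(Q^b*\varphi)=-W*Q^b*\varphi',\qquad\partial_b^2(Q^b*\varphi)=W*W*Q^b*\varphi''.$$
Since $B\ge\max\{v,\bar b\Delta\}$, for $b\le\bar b$ we have
$$\int e^{y/(2B)}W(dy)\le2\Delta,\qquad\int e^{y/(2B)}Q^b(dy)\le e^{b\Delta/B}\le e.$$
The derivatives therefore exist and are continuous in $\|\cdot\|_\varphi$. They satisfy $\|R'(0)\|_{L^2}\le2\Delta\|\varphi'\|_\varphi$ and $\|R''(b)\|_{L^2}\le4e\Delta^2\|\varphi''\|_\varphi$, as required.

(ii) Write $w=w_{u,v}$, and let $\{y_i\}$ be a Poisson process of intensity $\eta$. The likelihood ratio for intensity $\eta+bw$ is
$$\tilde R(b)=e^{-b\int w}\prod_i\big(1+bw(y_i)/\eta(y_i)\big).$$
The Poisson product formula gives $\mathbb E\tilde R(b)\tilde R(b')=e^{bb'I}$. Hence $\tilde R$ is smooth in $L^2$. Differentiating this identity gives
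$$\mathbb E\tilde R'(0)^2=I,\qquad\mathbb E\tilde R''(b)^2=I^2(2+4b^2I+b^4I^2)e^{b^2I}\le CI^2.$$
Finally, $R(b)$ is the conditional expectation of $\tilde R(b)$ given $\sum_iy_i$, and conditional expectation is a linear contraction of $L^2$. ∎

### B.4 Proof of Lemma A.4

Run a Yule process with immigration, indexed by a scale $x$ that decreases from one, with time $\log(1/x)$. It starts empty, immigrants arrive at rate $a$, and each individual gives birth at rate one. Let $\mathcal K_x$ be the population at scale $x$, and let $B$ be the scale at which it first reaches $\kappa$.

Give each individual alive at scale $t$ an independent exponential weight of mean $t$, and let $X$ be the total weight. An individual alive at $x\ge t$ founds a family whose size at $t$ is geometric with mean $x/t$. The weight of that family is therefore exponential with mean $x$. The arrival scales of the immigrants form a Poisson process of intensity $a\,dx/x$, so $X\sim Q^a_{t,1}$.

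On $\{B\ge t\}$, apply the strong Markov property at $B$. The $\kappa$ individuals then alive contribute $B\cdot\mathrm{Gamma}(\kappa,1)$, independently of the later immigrants. This is the required factor.

For the tail, $\mathbb E2^{-\mathcal K_t}=\mathbb Ee^{-X/t}\le(2t)^a$ by (3.1). Hence
$$\mathbb P(B<t)=\mathbb P(\mathcal K_t\le\kappa-1)\le2^{\kappa-1}(2t)^a\le16(4t)^a.\qquad∎$$

### B.5 Proof of Lemma A.5

Let $F(\theta)=f(\theta/|\theta|)$ and $H_m(b)=\int F\,d(\nu_m*Q_m^b)$. The laws $\nu_m*Q_m^a$ start at $\pi$ and converge in total variation to the law of $\hat\theta_\infty$. Telescoping gives
$$\mathbb Ef(\hat\omega_\infty)-\mathbb Ef(\omega)=\sum_{m,k}\mathbb E\big[H_m(b^k)-H_m(b^{k-1})\big].$$

Suppose $m\ge2$, so that $w=w_{t_{m-1},t_m}$ is integrable and $H_m$ is smooth. The vector $\xi=e_J-P$ has conditional mean zero. By Taylor's formula the summand equals $\frac12\gamma_k^2\,\mathbb E\,\partial_\xi^2H_m(b)$, with $b$ as in stage 2. Since $\sum_i\xi_i=0$, applying the compound Poisson generator twice gives
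$$\partial_\xi^2H_m(b)=\iint w(y)w(y')\sum_{i,j}\xi_i\xi_j\,\mathbb EF(\theta+ye_i+y'e_j)\,dy\,dy'.$$

Write the two copies of $\xi$ as the averages of $e_J-e_K$ and $e_J-e_{K'}$ over $K$ and $K'$. The inner sum becomes the average of a mixed second difference of $F$ at four points. All four have the same total $Z=|\theta|+y+y'$. That difference is therefore
$$\frac{yy'}{Z^2}\int_0^1\!\!\int_0^1x^\top\nabla^2f(\omega^*)\,x'\,dU\,dU',$$
with $(Y,Y')=(y,y')$ in the definition of $\omega^*$. The measure $y\,w(y)\,dy$ is $\Delta_m$ times the law of $Y$. This gives the stated summand.

For $m=1$, apply the same calculation to the cell $(\epsilon,t_1]$, absorbing $Q^a_{0,\epsilon}$ into $\nu_1$, and let $\epsilon\downarrow0$. All the laws involved converge weakly, and $|\theta|\sim\mathrm{Gamma}(A,1)$ for every $\epsilon$. Away from the origin, $F$ is bounded and continuous, and the Hessian integrand is continuous and bounded by a multiple of $|\theta|^{-2}$. Since $A>2$, this bound is uniformly integrable, so both sides converge. ∎
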